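# Asking the Fewest Questions: The Query Complexity of Learning Interpretable Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many plan outcome queries are needed to recover the STRIPS-like model of a black-box agent. Verma, Marpally, and Srivastava (2021) recover the model with a number of queries linear in the size $n$ of the user's vocabulary. We define a capacity $C$ for an agent and its environment, and prove that the optimal expected number of queries is $(\log n)/C+O(\sqrt{\log n})$ if the agent has a static predicate, and $O(1)$ otherwise. One algorithm attains these bounds for every agent, object set, and limit on plan length. It never errs and needs no example states. The matching lower bound holds even for algorithms that know the model up to the names of its predicates. We also give non-asymptotic bounds. With one successful execution of each action, enough objects, long plans, and no nullary predicates, a model with $K$ precondition literals can be learned with $K+1$ queries, and never with fewer than $K$.

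## 1 Introduction

People who rely on an AI system often cannot inspect it, and have to find out what it can do by asking. Consider a warehouse manager who receives a new robot. She can describe her warehouse with thousands of concepts, of which a few govern the robot's behavior. She does not know which ones, and each question requires setting up a scenario. How many questions does she need?

Verma, Marpally, and Srivastava (2021), henceforth VMS, formalized this as the *agent-interrogation task*. A query gives a state and a plan. The agent reports how far it gets and the state it reaches. Their main theorem (Theorem 3) says that their algorithm, AIA, terminates with models functionally equivalent to the agent's. AIA takes a set of example states as input. Its stated cost is $O(|\mathbb P^*||\mathbb A|)$ queries for $|\mathbb P^*|$ instantiated predicates and $|\mathbb A|$ actions.

We strengthen this guarantee from correctness to optimality, for the same models and queries. Sections 3.1 and 3.2 give non-asymptotic bounds when one successful execution of each action is known. Sections 3.3–3.5 contain the main result, which needs no such input. It reduces the dependence on the vocabulary from linear to logarithmic or constant, and gives the optimal coefficient of the logarithm for each individual agent. Section 4 evaluates this coefficient on examples. Complete proofs are in the appendix.

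## 2 Related Work

Verma and Srivastava (2021) analyze the cost of answering AIA's queries and retain its $O(|\mathbb P^*||\mathbb A|)$ bound. Later work treats agents whose models drift (Nayyar, Verma, and Srivastava 2022) and stochastic agents (Verma, Karia, and Srivastava 2023). Grover, Smith, and Kambhampati (2020) ask at most one question per uncertain condition and merge questions when possible. Guarantees for learning from supplied observations are given by Juba, Le, and Stern (2021) and Aineto and Scala (2024). To our knowledge, matching upper and lower bounds for plan outcome queries were not known.

Our non-asymptotic results are reductions to group testing. The closest work is cascaded group testing (Mirza, Karamchandani, and Balachandran 2024), where a test returns the first defective item in a list, and $K$ adaptive tests are optimal for at most $K$ defectives. Theorem 1 uses their procedure. Our contribution there is to implement it with plans while also recovering all effects. Its lower bound of $K$ adapts the teaching-set argument for conjunctions (Goldman and Kearns 1995). Theorem 2 uses a multiway version of Hwang's (1972) splitting method.

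These reductions do not determine the cost in general, because the agent's dynamics restrict which tests can share a plan. Our main theorem accounts for this. It borrows random partitioning from junta testing (Fischer et al. 2004), and random coding and multiple-access converses from information theory (Cover and Thomas 2006). The link between multiple-access coding and searching for several targets is known (see Zhou, Bai, and Hero 2021). In contrast to that setting, our channel depends on the unknown model and must itself be learned.

## 3 The Agent-Interrogation Task

Logarithms are in base 2, and $h$ is the binary entropy function.

**Agent models.** The interrogator knows a vocabulary of predicates and $m$ action headers, each with at most $r\ge1$ parameters. Let $\mathbb P_a^*$ be the set of atoms formed from the predicates and the parameters of action $a$, and let $n_a=|\mathbb P_a^*|$.

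A *model* gives each action a precondition and an effect. Each is a consistent set of literals over $\mathbb P_a^*$, and, as in VMS, no literal is in both. The atoms occurring in the precondition are *required*. They form a set $X_a$ of size $k_a$, and $K=\sum_a k_a$. A predicate is *used* if it occurs in the model. It is *static* if it occurs in some precondition and in no effect.

**Queries.** The environment has a fixed set of $N\ge r$ objects. A query $\langle s,\pi\rangle$ consists of any set $s$ of ground atoms and a plan $\pi$ of length at most $b$, where $1\le b\le\infty$. The response is the length of the longest executable prefix of $\pi$ and the state reached by that prefix. Ground actions may repeat objects, in which case additions override deletions.

A query policy is *correct* if, for every model and every outcome of its coins, it halts and returns a model with the same responses to all queries. By Lemma 1 in the appendix, this is the agent's own model.

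**Witnesses and tests.** A state and a grounding of $a$ induce a *valuation* of $\mathbb P_a^*$. A *witness* $v_a$ is a valuation satisfying the precondition. Any successful execution supplies one, such as a step of the random walks with which VMS collect their example states.

For $S\subseteq\mathbb P_a^*$, the *test* $(a,S)$ attempts $a$ on distinct objects, with the valuation obtained from $v_a$ by flipping $S$. It passes exactly when $S\cap X_a=\emptyset$.

If witnesses are not supplied, finding them has the following cost.

**Proposition 1.** *Witnesses for all actions can be found with at most $\sum_a2^{k_a}$ expected queries. For any counts $k_a\le n_a$, every correct policy that is given no witnesses needs at least $\frac12\sum_a(2^{k_a}-1)$ expected queries on some agent with these counts.*

Thus a bound polynomial in the size of the model, including that of AIA, requires some input of this kind.

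### 3.1 Solving the Task with Long Plans

**Example 1.** To study `load_truck`, give each of many packages its own truck and location. Make each copy differ from the witness in one atom, and ask the agent to load the packages in turn. Each success shows that an atom is not required. The first failure identifies a required atom.

**Theorem 1.** *Suppose witnesses are given, and let $L=\sum_a(n_a+1)$.*

*(a) If there are no nullary predicates, $b\ge L$, and $N\ge rL$, a deterministic policy recovers the model with at most $K+1$ queries and $L$ attempted actions in total.*

*(b) For any vocabulary, $N$, and $b$, every correct policy asks at least $K$ queries on every agent.*

*(c) For every $K<\sum_an_a$, every correct deterministic policy asks at least $K+1$ queries on some agent with $K$ precondition literals.*

*Proof (Sketch).* Put all single-atom tests in one plan and resume after each failure. Conversely, each precondition literal needs a failure that it alone explains, and a query contains at most one failure. ∎

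### 3.2 Solving the Task with Short Plans

With fewer objects or shorter plans, we test sets of atoms.

**Algorithm 1: Pooled interrogation of action $a$, with batch size $b$**

1. Run $(a,\emptyset)$. Mark every atom *open* and set $j=1$.
2. If no atom is open, stop. Otherwise let $W$ consist of $\lceil n_a/j\rceil$ open atoms, or all of them if fewer remain.
3. Run $(a,W)$. If it passes, mark $W$ *free* and go to line 2.
4. While $|W|>1$, split $W$ into at most $b+1$ nonempty parts of size at most $\lceil |W|/(b+1)\rceil$. Test all but the last part in one query. Replace $W$ by the first failing part, or by the last part if none fails.
5. Mark the atom of $W$ *required*, increase $j$ by one, and go to line 2.

**Theorem 2.** *Suppose witnesses are given and $b$ is finite. Assume either that $b=1$, or that there are no nullary predicates and $N\ge rb$. Let*
$$\Lambda=\frac{\sum_a\log\binom{n_a}{k_a}}{\log(b+1)}.$$
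*Algorithm 1 recovers the model in polynomial time with at most $\Lambda+5K+2m$ queries. Every correct policy needs at least $\max(\Lambda,K)$ expected queries on some agent with the same witnesses and counts $k_a$.*

*Proof (Sketch).* Finding the $j$-th required atom takes about $\log_{b+1}(n_a/j)$ queries. On agents without effects, a query has at most $b+1$ possible responses. ∎

### 3.3 The Capacity of an Agent

From now on, witnesses are not given, nullary predicates are allowed, and $N\ge r$ and $b$ are arbitrary. A predicate that occurs in an effect can be recognized in a final state. A static predicate can be recognized only through the step at which a plan fails. We now measure how informative that step can be.

Let $\mathcal M$ have static predicates $p_1,\dots,p_\kappa$, with $\kappa\ge1$. A *run* is a query whose whole plan is executable under $\mathcal M$. Each step *reads* the ground atoms of its precondition. An atom is *new* at the first step that reads it.

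**Definition 1.** A *design* consists of:

- a run;
- ground atoms $\alpha_1,\dots,\alpha_t$ of static predicates, new at distinct steps and listed in the order of those steps;
- numbers $q_1,\dots,q_t\in[0,1]$.

Its *rate vector* $\rho\in\mathbb R^\kappa$ is given by
$$\rho_j=\sum_{i:\ \alpha_i\text{ is an atom of }p_j}h(q_i)\prod_{l<i}(1-q_l).$$

To interpret this, flip each $\alpha_i$ in the initial state independently with probability $q_i$. The plan stops when it first reads a flipped atom. The entropy of the stopping position is $\sum_j\rho_j$, and $\rho_j$ is the part due to $p_j$.

**Definition 2.** Let $\mathcal R$ be the convex hull of all rate vectors. The *capacity* of $\mathcal M$, for the given $N$ and $b$, is
$$C=\max_{\rho\in\mathcal R}\ \min_j\rho_j .$$

There are finitely many lists of distinct ground static atoms, so $\mathcal R$ is compact even when $b=\infty$. A finite mixture of designs therefore attains $C$. We fix one such mixture for each model, up to the names of its predicates.

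A one-step design with $q_1=1/2$ gives rate 1 to any chosen static predicate. Mixing these designs uniformly shows that
$$C\ge1/\kappa. \tag{1}$$

### 3.4 Query Generation and Filtering

Suppose there are at most $n$ predicates of each arity, with $n\ge4$. Our algorithm first learns the model up to the names of its static predicates. It then uses optimal designs to find those names.

**Buckets.** Color the predicates independently and uniformly at random. Put $p$ and $p'$ in the same *bucket* if they have the same color and arity, and $v_a(p(\bar x))=v_a(p'(\bar x))$ for every action $a$ and parameter tuple $\bar x$.

A *block* of $a$ is a set $B(\bar x)=\{p(\bar x):p\in B\}$, where $B$ is a bucket. It is *required* if it meets $X_a$. Algorithm 1 finds the required blocks when run on blocks in place of atoms.

**Drafts.** After such a run we form a *draft* model. Its effects are the literals that were seen to change an atom in a passing test of that run. Each bucket $B$ receives one representative $\hat p_B$. This is a member occurring in one of these effects if there is one, and an arbitrary member otherwise. For every required block $B(\bar x)$ of $a$, the draft requires $\hat p_B(\bar x)$ to have its witness value.

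**Coded search.** Let the draft have static predicates $\hat p_1,\dots,\hat p_\kappa$, in buckets $B_1,\dots,B_\kappa$. Initially every member of these buckets is a candidate. Each query is generated as follows, with fresh randomness.

1. Draw a design from the draft's optimal mixture. In its initial state, copy the extension of each $\hat p_j$ to all members of $B_j$.
2. For each $\alpha_i=\hat p_j(\bar o)$ and each $p\in B_j$, toss an independent coin with heads probability $q_i$. On heads, flip $p(\bar o)$.
3. Submit the design's plan from this state. Record tails for each $\alpha_i$ whose step succeeded, and heads for an $\alpha_i$ whose step failed. Discard every candidate whose own coin disagrees with a record.

The search ends when each of these buckets has exactly one candidate.

**Certification.** Given proposed sets $\hat X_a$ of required atoms, run $(a,\emptyset)$, $(a,\mathbb P_a^*\setminus\hat X_a)$, and $(a,\{x\})$ for every $a$ and every $x\in\hat X_a$. Accept if the tests of the first two kinds pass and all the others fail. On acceptance, return the model determined by these tests.

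**Algorithm 2: Capacity-achieving interrogation**

1. Find witnesses as in Proposition 1.
2. For $i=0,\dots,\lceil\log\log n\rceil$, form buckets using $2^i$ colors and run Algorithm 1 on the blocks with batch size 1. Form a draft, and return if certification accepts it.
3. If the last draft has static predicates, let $\hat C$ be its capacity. Run coded search for at most $2\lceil(\log n)/\hat C\rceil$ queries. If the search ends, substitute the remaining candidates into the draft, and return if certification accepts it.
4. Run Algorithm 1 on atoms with batch size 1, and return the resulting model.

### 3.5 Correctness and Optimality

Fix the action headers, $N$, $b$, and a finite set of arities. Let $\mathbb P_n$ contain $n$ predicates of each of these arities. A *renaming* of a model $\mathcal M$ replaces its used predicates by distinct predicates of $\mathbb P_n$ of the same arities.

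**Theorem 3 (Main).** *Algorithm 2 always terminates and returns the agent's model. For every fixed model $\mathcal M$, the following hold as $n\to\infty$.*

*(a) If $\mathcal M$ has no static predicate, Algorithm 2 asks $O(1)$ expected queries on every renaming of $\mathcal M$.*

*(b) If $\mathcal M$ has a static predicate and capacity $C$, then on every renaming Algorithm 2 asks an expected number of queries at most*
$$\frac{\log n}{C}+O\big(\sqrt{\log n}\big).$$

*(c) In case (b), every correct policy, even one designed for $\mathcal M$, asks on some renaming an expected number of queries at least*
$$\frac{\log n}{C}-O(1).$$
*This remains true if the policy receives witnesses chosen by an adversary.*

The hidden constants depend on $\mathcal M$ and the fixed parameters, but not on $n$ or the renaming. Parts (a) and (b) also hold for vocabularies with at most $n$ predicates of each of these arities.

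*Proof (Sketch).* If the used predicates fall into different buckets, the draft is a renaming of the true model. Coded search then gains on average at least $C$ bits per query about each static predicate. For the lower bound, every possible query induces a design, whose rate vector bounds the decrease of a weighted sum of conditional entropies. ∎

## 4 Analytical Evaluation

We evaluate Theorem 3 on four agents. These are calculations, and we report no experiments. The guarantee of VMS is $O(n)$ queries in every row.

| Agent | Optimal expected number of queries, to leading order |
|---|---|
| Blocksworld | $O(1)$ |
| Navigation on $N$ locations | $\log n\,/\log(1+\min(b,N^2))$ |
| $m$ switches | $m\log n\,/\log(1+\min(b,m))$ |
| $m$ switches sharing a fuse | $m\log n$ |

Every Blocksworld predicate occurs in an effect, so part (a) applies. For the other rows, a design with $t$ atoms has $\sum_j\rho_j\le\log(t+1)$. Equality holds for $q_i=1/(t+2-i)$, which makes the stopping position uniform.

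**Navigation.** The action $\mathit{move}(x,y)$ requires $\mathit{at}(x)$ and $\mathit{road}(x,y)$, deletes $\mathit{at}(x)$, and adds $\mathit{at}(y)$. An Euler tour of the complete directed graph with loops reads a new road atom at each of its $N^2$ steps. Thus $C=\log(1+\min(b,N^2))$.

**Switches.** Each of $m$ parameterless actions requires its own proposition and has no effect. Running $\min(b,m)$ distinct actions, chosen and ordered at random, divides the largest possible total rate equally. Thus $C=\log(1+\min(b,m))/m$. If every action also requires and deletes a common proposition, the fuse, then runs have at most one step and $C=1/m$.

## 5 Conclusion

We determined the optimal dependence of agent interrogation on the vocabulary, including the leading constant for every agent with a static predicate. We also gave non-asymptotic bounds, one of which is within a single query of optimal on every agent it covers.

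Theorem 3 counts queries. Its hidden constants can be large, and we claim no efficient method for finding optimal designs. We do not know whether its $O(\sqrt{\log n})$ term can be reduced. All our upper bounds use the freedom, present in VMS's definition of a query, to choose any initial state. Simulators that accept only physically meaningful states need a separate analysis.

## Appendix A: Proofs

Fixing the coins of a correct policy gives a correct deterministic policy. It therefore suffices to prove each lower bound on expected cost for deterministic policies, on average over a fixed distribution of agents.

**Lemma 1.**

*(i) The precondition and effect of $a$ are determined by $v_a$, $X_a$, the result of $(a,\emptyset)$, and the results of passing tests that together flip every atom outside $X_a$. In particular, models with the same responses to all queries are equal.*

*(ii) Suppose there are no nullary predicates, $t\le b$, and $N\ge rt$. For any list of $t$ tests, one query reveals the first failing test, if any, and the results of all passing tests before it.*

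*Proof.* (i) The witness gives the signs of the precondition. An effect on a required atom must reverse its value, so $(a,\emptyset)$ reveals it. Every other atom is observed with both initial values, which distinguishes addition, deletion, and no effect. Models with the same responses have the same witnesses and test results, so they are equal.

(ii) Give the tests pairwise disjoint tuples of distinct objects. Every atom has an argument, so different tests involve disjoint sets of ground atoms. The initial state can therefore realize all their valuations, and no step changes the atoms of another. The final state contains the result of every successful step. ∎

### Proof of Proposition 1

Try the $M=2^{n_a}$ valuations of $a$ in uniformly random order. Exactly $S=M2^{-k_a}$ are witnesses. The first has expected position $(M+1)/(S+1)\le2^{k_a}$.

For the lower bound, fix the sets $X_a$, choose their signs independently and uniformly, and let there be no effects. If $k_a\ge1$, a correct policy must see $a$ succeed. Otherwise, adding an effect that reverses a required atom would change none of its responses.

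Fix the signs of all other actions, and compare two sign vectors for $a$. The two interrogations agree until an attempt at $a$ succeeds under one vector. That attempt fails under the other. Hence the $2^{k_a}$ vectors give distinct numbers of failures of $a$ before its first success, with mean at least $(2^{k_a}-1)/2$. A query contains at most one failure, so these bounds add over actions. ∎

### Proof of Theorem 1

(a) List the $L$ tests $(a,\emptyset)$ and $(a,\{x\})$, for all $a$ and $x\in\mathbb P_a^*$. Submit the list using Lemma 1(ii), remove the tests that were attempted, and repeat until the list is empty. Each test is attempted once, and exactly $K$ fail. Every query except possibly the last contains a failure, so there are at most $K+1$ queries. Lemma 1(i) gives the model.

(b) For each of the $K$ precondition literals $\lambda$, let $\mathcal M^\lambda$ be the true model $\mathcal M$ with $\lambda$ removed from its action. The witnesses remain valid, so a correct policy must separate $\mathcal M$ from every $\mathcal M^\lambda$. A query does so only if, under $\mathcal M$, it fails at a step whose only violated lifted literal is $\lambda$. Each query therefore handles at most one $\lambda$.

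(c) An adversary maintains a set $Y$ of action–atom pairs, initially empty. Its responses never change the state. It reports failure at the first step whose valuation differs from the witness, and adds one differing atom of that action to $Y$. If there is no such step, it reports success.

These responses agree with every effect-free model whose required atoms include $Y$ and have their witness signs. After at most $K$ queries, $|Y|\le K$. Models of this form with exactly $K$ and exactly $K+1$ literals then both remain, so the policy cannot stop. ∎

### Proof of Theorem 2

Fix $a$, and write $n=n_a$ and $k=k_a$. In line 4 of Algorithm 1, $W$ always meets $X_a$. An atom is marked free only after being flipped in a passing test. Thus all marks are correct, and Lemma 1(i) gives the model. Batches are possible by Lemma 1(ii), or trivially if $b=1$.

Line 3 fails exactly $k$ times. Every pass, except possibly the last, frees at least $n/(k+1)$ atoms, and the last frees at least one. Hence it passes at most $k+1$ times. Line 4 takes at most $\lceil\log_{b+1}(n/j)\rceil$ queries for the $j$-th required atom. Including line 1, the total is at most
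$$3k+2+\frac{\log(n^k/k!)}{\log(b+1)}.$$
For $k\ge1$ we have $n^k/k!\le e^k(n/k)^k\le e^k\binom nk$. Since $\log e<2$, summing over actions gives the upper bound. All operations take polynomial time.

For the lower bound, choose uniformly among the $\prod_a\binom{n_a}{k_a}$ effect-free models with the given counts and witnesses. On these models, a deterministic policy is a tree with branching at most $b+1$ and a separate leaf for each model. By Kraft's inequality its average depth is at least $\Lambda$. The bound $K$ is Theorem 1(b). ∎

### Proof of Theorem 3

We need three more lemmas. Call an iteration of line 2 of Algorithm 2 *clean* if no bucket contains two used predicates of the true model.

**Lemma 2.** *Every draft is a model with at most $K$ precondition literals. In a clean iteration, the true model is obtained from the draft by replacing each static predicate with a member of its bucket.*

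*Proof.* The blocks of an action are disjoint, so there are at most $K$ required blocks in total. The draft's preconditions hold at the witnesses, and its effects are true effects, so both are consistent. Passing tests never flip a required block. Any effect seen on such a block therefore opposes the witness value, and no literal is in both a precondition and its action's effect.

Now let the iteration be clean, and consider a true effect of $a$ on $p(\bar x)$. If it opposes the witness value, $(a,\emptyset)$ reveals it. Otherwise $p(\bar x)$ is not required, since an effect cannot repeat a precondition literal. As $p$ is the only used predicate in its bucket, the block of $p(\bar x)$ is not required either. Algorithm 1 flips this block in a passing test, which reveals the effect. Thus the draft has exactly the true effects.

Consequently, each used non-static predicate is the representative of its bucket. The bucket of a static predicate has a representative that occurs in no effect. Required blocks correspond bijectively to required atoms, and the signs agree because members of a bucket share their witness values. ∎

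**Lemma 3.** *Suppose the last iteration is clean and the model has a static predicate. Let $t_0=\lceil(\log n)/C\rceil$, and let $\tau$ be the length of coded search without a cutoff. Then*
$$\mathbb E\tau\le t_0+O(\sqrt{\log n}),\qquad \Pr[\tau>2t_0]\le n^{-\Omega(1)}.$$

*Proof.* By Lemma 2, the draft has capacity $C$. Let $\xi_j\in B_j$ be the true predicate corresponding to $\hat p_j$. For $\alpha_i=\hat p_j(\bar o)$, call the coin of $\xi_j(\bar o)$ the *true coin* at $i$.

If all true coins show tails, the agent executes the whole plan. Otherwise, let $i$ be the first index whose true coin shows heads. Since each $\alpha_l$ is new at its step, no step before that of $\alpha_i$ reads a flipped atom. The step of $\alpha_i$ does read one, and fails. Hence the records equal the true coins, and no $\xi_j$ is ever discarded.

For one query, let $g_j$ be the sum, over the recorded indices $i$ that belong to $\hat p_j$, of $-\log q_i$ for heads and $-\log(1-q_i)$ for tails. Index $i$ is recorded with probability $\prod_{l<i}(1-q_l)$. Given that, its expected contribution is $h(q_i)$. The choice of mixture therefore gives $\mathbb E g_j\ge C$.

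The variables $g_j$ are independent and identically distributed across queries. Only finitely many values have positive probability, and these are finite. Thus $0\le g_j\le\Gamma$ for a constant $\Gamma$ independent of $n$.

Let $G_j(t)$ be the sum of $g_j$ over $t$ queries. Conditional on the designs and true coins, each false candidate in $B_j$ survives these queries with probability $2^{-G_j(t)}$. Take $t=t_0+y$, for an integer $y\ge0$. Then $\mathbb EG_j(t)\ge\log n+Cy$, and Hoeffding's inequality gives
$$\Pr\big[G_j(t)<\log n+Cy/2\big]\le e^{-\gamma y^2/(t_0+y)},\qquad \gamma=\frac{C^2}{2\Gamma^2}.$$
Each bucket has at most $n$ members, so a union bound yields
$$\Pr[\tau>t_0+y]\le\kappa\left(e^{-\gamma y^2/(t_0+y)}+2^{-Cy/2}\right).$$

The first term is at most $e^{-\gamma y^2/(2t_0)}$ for $y\le t_0$, and at most $e^{-\gamma y/2}$ for $y\ge t_0$. Summing over $y$ gives the bound on $\mathbb E\tau$. Taking $y=t_0$ gives the tail bound. ∎

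**Lemma 4.** *Let $w_1\ge\dots\ge w_\kappa\ge w_{\kappa+1}=0$. For a distribution $\mu$ of $\xi=(\xi_1,\dots,\xi_\kappa)$ on a finite set, define*
$$\Phi(\mu)=\sum_{j=1}^\kappa(w_j-w_{j+1})\,H(\xi_{\le j}\mid\xi_{>j}).$$
*Suppose that, on the support of $\mu$, a bit $Z$ is a function of $(\xi_j)_{j\in J}$, where $J\neq\emptyset$. Then conditioning on $Z$ decreases $\Phi$ in expectation by at most $w_{\min J}H(Z)$.*

*Proof.* The expected decrease is
$$\sum_j(w_j-w_{j+1})\,I(\xi_{\le j};Z\mid\xi_{>j}).$$
For $j<\min J$, the bit $Z$ is determined by $\xi_{>j}$, so the mutual information is zero. For the other $j$ it is at most $H(Z)$, and their coefficients sum to $w_{\min J}$. ∎

We can now prove the theorem. Let $u$ be the number of predicates used by $\mathcal M$.

**Correctness.** Every line of Algorithm 2 takes finitely many queries. If certification accepts, its failing tests show $\hat X_a\subseteq X_a$, and its passing tests show $X_a\subseteq\hat X_a$. Lemma 1(i) then gives the true model. Line 4 is correct by Theorem 2.

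**Parts (a) and (b).** We bound the cost of each line.

- Line 1 costs $O(1)$ in expectation, by Proposition 1.
- The number of possible patterns of witness values of a predicate depends only on the headers and arities. Iteration $i$ of line 2 therefore has $O(2^i)$ blocks, of which at most $K$ are required. By the count in Theorem 2, it costs $O(i+1)$ queries. This includes at most $K+2m$ for certification.
- Lines 3 and 4 always cost $O(\log n)$. For line 3, Lemma 2 and (1) give $\hat C\ge1/K$. For line 4, apply Theorem 2 with $n_a=O(n)$.

Conditional on the past, iteration $i$ is unclean with probability at most $u^22^{-i}$, since two used predicates must receive the same color. For the last iteration this is at most $u^2/\log n$.

If there is no static predicate, Lemma 2 shows that the algorithm returns no later than its first clean iteration. Its expected cost is at most
$$O(1)+\sum_{i\ge1}O(i)\,u^22^{-(i-1)}+O(\log n)\,\frac{u^2}{\log n}=O(1).$$

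Otherwise, line 2 costs $O((\log\log n)^2)$ in total, and an unclean last iteration adds $O(1)$ to the expectation. After a clean last iteration, Lemma 3 bounds the expected cost of the search by $(\log n)/C+O(\sqrt{\log n})$. If the search ends before the cutoff, its candidates are the true predicates and certification accepts. Line 4 is then reached with probability at most $n^{-\Omega(1)}$, and adds $O(1)$. This proves (a) and (b).

**Part (c).** Since $\mathcal R$ is compact and convex, the minimax theorem gives weights $w_j\ge0$ with $\sum_jw_j=1$ such that
$$w\cdot\rho\le C\qquad\text{for all }\rho\in\mathcal R. \tag{2}$$
Number the static predicates so that the weights are nonincreasing, and define $\Phi$ as in Lemma 4.

*The distribution of agents.* Regard $\mathcal M$ as a model over $\mathbb P_n$. Choose disjoint sets $U_1,\dots,U_\kappa$ of unused predicates, each of size $\nu=\lfloor(n-u)/\kappa\rfloor$, where the members of $U_j$ have the arity of $p_j$. Draw $\xi_j\in U_j$ independently and uniformly. Let $\mathcal M_\xi$ be the renaming that replaces each $p_j$ by $\xi_j$.

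These models have common witnesses: take witnesses of $\mathcal M$ and copy the values of $p_j$ to all members of $U_j$. Supplying them reveals nothing about $\xi$. Initially, therefore,
$$\Phi=\sum_j(w_j-w_{j+1})\,j\log\nu=\log\nu.$$
When a correct deterministic policy stops, its responses determine $\xi$, so $\Phi=0$.

*The structure of a query.* Fix a history, with posterior $\mu$, and let $\langle s,\pi\rangle$ be the next query. All the models $\mathcal M_\xi$ have the same effects. Hence the final state is determined by the number of successful steps and carries no further information.

Let $\ell$ be the largest number of steps executed by any $\mathcal M_\xi$ with $\xi\in\prod_jU_j$, and let $\xi^*$ attain it. Step $\ell+1$, if present, fails whenever it is reached. The first $\ell$ steps form a run of $\mathcal M$ once each $p_j$ is given the extension of $\xi^*_j$ in $s$. For $i\le\ell$, let $J_i$ be the set of $j$ such that an atom of $p_j$ is new at step $i$ of this run.

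We claim that, among the models $\mathcal M_\xi$ that reach step $i$, success at that step depends only on $(\xi_j)_{j\in J_i}$. Its non-static literals hold because they hold under $\xi^*$. Consider a literal on $p_j(\bar o)$ with $j\notin J_i$. An earlier step of the run read the same atom. It required the same sign, because both steps succeed in the run and the atom is static. That earlier step also succeeded under $\mathcal M_\xi$, so $\xi_j(\bar o)$ has the required value. This proves the claim. It also shows that a step with $J_i=\emptyset$ succeeds whenever it is reached.

*The information in a query.* Reveal the outcomes of the steps one at a time. Let $q_i$ be the probability under $\mu$ that step $i$ fails given that it is reached, with $q_i=0$ if it is never reached. Apply Lemma 4 at each step with $J_i\ne\emptyset$, to $\mu$ conditioned on reaching that step. The expected decrease of $\Phi$ over the whole query is at most
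$$\sum_{i\le\ell:\ J_i\ne\emptyset}w_{\min J_i}\,h(q_i)\prod_{l<i}(1-q_l).$$
Since $q_l=0$ whenever $J_l=\emptyset$, this equals $w\cdot\rho$ for the design that selects a new atom of $p_{\min J_i}$ at each such step and assigns it the number $q_i$. By (2), the decrease is at most $C$.

*Summing over queries.* Let $Q$ be the number of queries, which is bounded because the family of models is finite. Let $\Phi_t$ be the potential after $\min(t,Q)$ queries. We have shown that
$$\mathbb E[\Phi_t-\Phi_{t+1}]\le C\Pr[Q>t].$$
Summing over $t\ge0$ gives $\log\nu\le C\,\mathbb EQ$. Since $\log\nu=\log n-O(1)$, some renaming requires at least $(\log n)/C-O(1)$ expected queries. ∎
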